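# Capacity and Optimal Inputs for a Relative Entropy Ball around the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies communication under an average power constraint over a memoryless channel $W$ known only to satisfy $D(\widehat W\|W|Q)\le r$ with $r>0$. Here $Q$ is the input distribution, and the estimate $\widehat W$ is the real additive Gaussian noise channel, of capacity $\widehat C$. Nearest neighbor decoding achieves no positive rate over this class, so we optimize both the decoder and the input. Whenever the resulting capacity is positive, every optimal input has bounded support. Whenever it is at least $\widehat C/6$, and hence for all small $r$, every optimal input is a finite constellation. At fixed signal-to-noise ratio, its peak amplitude has exact order $r^{-1/4}$ as $r\to0$. At fixed $r$ and high signal-to-noise ratio, the capacity is $e^{-r}\widehat C-H_b(e^{-r})+o(1)$, with $H_b$ the binary entropy. We also determine the transition between this behavior and a penalty proportional to $\sqrt r$.

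## I. Introduction

Gaussian codebooks and nearest neighbor decoding achieve the capacity of the Gaussian channel. In practice the Gaussian law is an estimate, and one would like to know how much of this solution survives a small modeling error.

Patel, Molina and Guillén i Fàbregas [1] describe such errors by a relative entropy ball centered at the estimate. They fix the input distribution, decode with the estimate, and approximate the worst rate over the ball. We ask which input and which decoding metric are *optimal* for this ball when the estimate is Gaussian. An arbitrarily small radius changes both answers: the metric must be clipped, and the input becomes a finite constellation, although no peak constraint is imposed.

### A. Notation

The law $\mathcal N(x,1)$ and its density are both written $\phi_x$. An input distribution $Q$ and a channel $W$ have joint law $Q\times W$, output law $QW$ and mutual information $I(Q,W)$. Logarithms are natural. The letters $K$ and $c$ denote positive constants that may change between occurrences.

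The Wright omega function $\omega(s)$ is the positive solution of $\omega+\log\omega=s$. It behaves as $s$ when $s\to\infty$ and as $e^s$ when $s\to-\infty$.

### B. Problem Setup

The estimate is $\widehat W(\cdot|x)=\phi_x$. Inputs belong to $\mathcal Q=\{Q:\mathbb E_Q[X^2]\le\Gamma\}$ with $\Gamma>0$, and $\widehat C=\frac12\log(1+\Gamma)$. The ball of [1, Def. 2] is

$$\mathcal B(Q,r)=\Big\{W:\ D(\widehat W\|W|Q)=\int D(\phi_x\|W(\cdot|x))\,dQ(x)\le r\Big\}.\tag{1}$$

Its members need not be additive. We allow all Markov kernels; the worst ones will turn out to have densities. Define

$$\underline I(Q,r)=\inf_{W\in\mathcal B(Q,r)}I(Q,W),\qquad C(r)=\sup_{Q\in\mathcal Q}\underline I(Q,r).\tag{2}$$

An input attaining the supremum is called *optimal*.

### C. Overview of Related Results

For Gaussian codebooks and nearest neighbor decoding, [1, Sec. V-C] approximates the worst-case generalized mutual information (GMI) by

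$$\widehat C-\sqrt{2Vr},\qquad V=\frac{\Gamma(2+\Gamma)}{2(1+\Gamma)^2}.\tag{3}$$

The derivation replaces relative entropy by a chi-squared distance; see also [2]. Lapidoth [3] showed that, for additive noise, the rate of this scheme depends only on the noise power.

Divergence constraints have been studied for binary detection [4] and, with both orders of the arguments, for fading outage [5]. The capacity for additive noise in a Wasserstein ball around a Gaussian law is found in [6]. For convex classes of discrete channels, it is optimal to decode with the worst channel [7]. Clipped likelihood ratios go back to Huber [8].

Smith [9] proved that the optimal input of the peak-limited Gaussian channel has finite support. Fahs and Abou-Faycal [10] give general criteria for bounded and discrete optimal inputs of a known additive channel. These proofs apply the identity theorem to an analytic optimality condition. They do not cover (2), where the channel responds to the input. We know of no earlier description of the optimal inputs in (2).

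### D. Contributions and Paper Outline

1) Section II shows that nearest neighbor decoding fails over (1) for every $r>0$.

2) Section III shows that $C(r)$ is the operational capacity and identifies an optimal metric. For $r>0$, optimal inputs have bounded support if $C(r)>0$, and finite support if $C(r)\ge\widehat C/6$. The latter is the main result.

3) Section IV treats small radii. It shows that (3) is the correct expansion of $C(r)$, and that the optimal peak amplitude is $\Theta(r^{-1/4})$.

4) Section V treats high signal-to-noise ratios and locates the point at which (3) stops being valid.

Section VI concludes. The theorems are proved in the Appendices.

## II. The Compound Channel and the Nearest Neighbor Decoder

**Definition 1.** A rate $R$ is *achievable* if, along a sequence of blocklengths $n\to\infty$, there are codes with at least $e^{nR}$ codewords of energy at most $n\Gamma$, and decoders independent of $W$, whose average error probability vanishes uniformly over the memoryless channels $W\in\mathcal B(Q_n,r)$. Here $Q_n$ is the empirical distribution of all the symbols in the codebook.

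Mixing a channel, with weight $\delta$, with any other channel increases $D(\widehat W\|\cdot|Q)$ by at most $\log(1/\delta)$. Mixing $W$ with the constant channel $QW$ and using the convexity of $I(Q,\cdot)$ therefore gives

$$C(r)\le e^{-(r-r')}C(r'),\qquad 0\le r'\le r.\tag{4}$$

The same observation rules out decoding with the estimate.

**Proposition 1.** *Let $r>0$. For every code with at least two codewords, the supremum over (1) of the error probability of nearest neighbor decoding is at least $\frac12(1-e^{-r})$. Additive noises with smooth densities and finite variance suffice.*

*Proof.* The noise $e^{-r}\mathcal N(0,1)+(1-e^{-r})\mathcal N(0,v)$ gives a channel in the ball for every $v$. The claim is trivial if all codewords coincide. Otherwise, fix a coordinate $k$ in which they do not all agree. Given the transmitted $\boldsymbol x$, pick a codeword $\boldsymbol x'$ with $x_k'\ne x_k$, and condition on the mixture component of each noise sample.

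With probability $1-e^{-r}$, sample $k$ has variance $v$. Then $\|\boldsymbol Y-\boldsymbol x\|^2-\|\boldsymbol Y-\boldsymbol x'\|^2$ is Gaussian with a fixed mean and variance at least $4v(x_k-x_k')^2$. It is positive with probability tending to $1/2$ as $v\to\infty$. ∎

By [3], the same noises drive the GMI of Gaussian codebooks to zero. The nearest neighbor expansions of [1, Secs. V-C, V-D] therefore do not hold for the relative entropy ball itself: the chi-squared approximation excludes these outliers.

Our lower bounds use two cases of the Donsker–Varadhan inequality. For $d(x,y)$ bounded below, and $t(x,y)>0$ with $\log t$ integrable under $Q\times\widehat W$,

$$I(Q,W)\ge\mathbb E_{Q\times W}[d]-\log\sup_y\int e^{d(x,y)}dQ(x),\tag{5}$$

$$\mathbb E_{Q\times W}[t]\ge\exp\big(\mathbb E_{Q\times\widehat W}[\log t]-D(\widehat W\|W|Q)\big).\tag{6}$$

The right-hand side of (5) is also a lower bound on the GMI of the metric $e^d$.

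## III. Capacity and Optimal Inputs

**Theorem 1.** *For $r>0$, the supremum of the achievable rates is $C(r)$, which is positive if and only if $r<\widehat C$. For $0<r<\widehat C$, optimal inputs exist, and every optimal input $Q$ has the following properties.*

*(i) The support of $Q$ is bounded.*

*(ii) The channel minimizing $I(Q,\cdot)$ over $\mathcal B(Q,r)$ is unique $Q$-almost everywhere. Its density is $f(y)e^{d^*(x,y)}$, where $f$ is its output density and*

$$d^*(x,y)=\omega\Big(\log\frac{\lambda\phi_x(y)}{f(y)}+\nu(x)\Big)-\nu(x)\tag{7}$$

*for a constant $\lambda>0$ and a continuous function $0<\nu\le\lambda$.*

*(iii) With input $Q$, the metric $e^{d^*}$ has GMI at least $C(r)$ on every channel in $\mathcal B(Q,r)$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *If $r>0$ and $C(r)\ge\widehat C/6$, then every optimal input has finitely many mass points and no other component.*

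*Proof.* See Appendix B. ∎

We add four comments.

1) *The metric.* Equation (7) softly clips the nominal log-likelihood ratio from below, at the input-dependent level $-\nu(x)$.

2) *Why the support is bounded.* At $r=0$, the information carried by a letter $x$ grows as $x^2$ and exactly balances its cost. A channel in the ball can overwrite that letter with probability $1-\delta$ at a price of only $\log(1/\delta)$. The value of the letter then grows as $\log|x|$, while its cost remains quadratic.

3) *Why Smith's argument does not suffice.* The function $\omega$ has complex branch points, and we obtain analyticity of the optimality condition only away from the two extreme points of the support. The identity theorem neither excludes accumulation at those points nor continues an identity past them. We show instead that the condition is quasi-analytic there, using the idea behind Watson's theorem on asymptotic series [11].

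4) *Range of Theorem 2.* By Theorems 3 and 4, its hypothesis holds for all small $r$ at any $\Gamma$, and for any $r<\log6$ once $\Gamma$ is large. The constant $1/6$ comes from the position of the branch points. For $0<C(r)<\widehat C/6$ we prove only that the support is bounded.

## IV. Small Radius

For $u\ge0$ let

$$\Phi(u)=\min_{0<\delta\le1}\{\delta u-\log\delta\}=\begin{cases}u,&u\le1,\\1+\log u,&u>1.\end{cases}\tag{8}$$

Let $\alpha_+$ be the positive root of $\alpha^2=(1+\Gamma)\Phi(\alpha^2)$, and let

$$\alpha_-=\max_{b>0}\Big\{\sqrt{(1+\Gamma)\Phi(b^2)}-b\Big\}\ge\sqrt{1+\Gamma}-1.$$

**Theorem 3.** *Fix $\Gamma$ and let $r\to0$. Then*

$$C(r)=\widehat C-\sqrt{2Vr}+O(r).\tag{9}$$

*If $A_r$ is the peak amplitude of any optimal input at radius $r$, then*

$$\alpha_--o(1)\le A_r\Big(\frac r{2V}\Big)^{1/4}\le\alpha_++o(1).\tag{10}$$

*Proof.* See Appendix C. ∎

1) *Recovering (3).* The formula of [1] is thus correct for a different decoder. The proof attains (9) with a Gaussian input and the Gaussian information density clipped from below at a level of order $-r^{-1/2}$.

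2) *Sharpness of (10).* As $\Gamma\to\infty$, we have $\alpha_+\sim\sqrt{\Gamma\log\Gamma}$, and the choice $b=\sqrt\Gamma$ gives $\alpha_-/\alpha_+\to1$.

### A. Example: Unit Signal-to-Noise Ratio

For $\Gamma=1$, the setting of [1, Fig. 3], we have $V=3/8$, $\alpha_-\approx0.452$ and $\alpha_+\approx2.314$. For all sufficiently small $r$, every optimal input is a finite constellation with peak amplitude between $0.42\,r^{-1/4}$ and $2.16\,r^{-1/4}$.

## V. High Signal-to-Noise Ratio

**Theorem 4.** *(i) For fixed $r>0$ and $\Gamma\to\infty$,*

$$C(r)=e^{-r}\widehat C-H_b(e^{-r})+o(1).\tag{11}$$

*(ii) If $r\to0$ and $\Gamma\to\infty$ with $\widehat C\sqrt r\to\tau\in[0,\infty)$, then*

$$\frac{\widehat C-C(r)}{\sqrt r}\to\begin{cases}1,&\tau\le\frac12,\\[2pt]\tau+\dfrac1{4\tau},&\tau>\frac12.\end{cases}\tag{12}$$

*Proof.* See Appendix D. ∎

The penalty in (3) never exceeds $\sqrt r$, whereas (11) shows that every positive radius reduces the pre-log. By (12), the two regimes separate at $\log\Gamma\sim r^{-1/2}$. Below this point, it is asymptotically worst to spend the whole radius on changing the gain and the noise variance. Above it, a positive fraction is spent on outliers.

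## VI. Conclusion

An arbitrarily small relative entropy ball around the Gaussian channel acts as a peak constraint of order $r^{-1/4}$ and makes every optimal input a finite constellation. At fixed signal-to-noise ratio, the square-root penalty survives, provided that the metric is clipped. Finiteness for $0<C(r)<\widehat C/6$, the growth of the number of mass points, and the optimal input for the additive-noise subclass remain open.

## Appendix A: Proof of Theorem 1

We let outputs take values in the one-point compactification $\bar{\mathbb R}$. This changes no infimum, since mapping $\infty$ to $0$ preserves $D(\widehat W\|W|Q)$ and does not increase $I(Q,W)$.

The joint laws with input marginal in $\mathcal Q$ now form a weakly compact set, on which both functionals are lower semicontinuous. Hence the infimum in (2) is attained, and $\underline I(\cdot,r)$ is lower semicontinuous. In particular, $\underline I(Q,r)=0$ exactly when the ball contains a constant channel, that is, when $r\ge I(Q,\widehat W)$. This proves the positivity claim.

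Since $\underline I(Q,\cdot)$ is finite, convex and nonincreasing, for $r>0$

$$\underline I(Q,r)=\max_{\lambda\ge0}\{J_\lambda(Q)-\lambda r\},\qquad J_\lambda(Q)=\min_W\{I(Q,W)+\lambda D(\widehat W\|W|Q)\}.\tag{13}$$

The choices $W=\widehat W$ and $W=Q\widehat W$ give $0\le J_\lambda(Q)\le\min\{1,\lambda\}\widehat C$.

### I. One Input Letter

For $\lambda>0$ and a probability measure $F$ on $\bar{\mathbb R}$, let

$$\psi_F(x)=\min_w\{D(w\|F)+\lambda D(\phi_x\|w)\}.\tag{14}$$

This is convex and lower semicontinuous in $F$. It is infinite unless the absolutely continuous part of $F$ has a density $f>0$ almost everywhere, which we now assume. Put $i(x,y)=\log(\phi_x(y)/f(y))$ and

$$t_{x,\nu}(y)=\omega\big(i(x,y)+\nu+\log\lambda\big),\qquad m(x,\nu)=\int e^{t_{x,\nu}-\nu}dF,\tag{15}$$

with $t_{x,\nu}=0$ on a Lebesgue-null set carrying the singular part of $F$. Minimizers of this Lambert type are familiar from centroids for symmetrized relative entropy [12].

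**Lemma 1.** *The equation $m(x,\nu)=1$ has a unique root $\nu(x)$, which is continuous in $x$. Write $t_x=t_{x,\nu(x)}$ and $w_x=e^{t_x-\nu(x)}F$. If $\psi_F(x)<\infty$, then $w_x$ is the unique minimizer in (14), and*

$$\psi_F(x)=\lambda-\nu(x)+\lambda D(\phi_x\|w_x),\qquad D(\phi_x\|w_x)=\mathbb E_{\phi_x}\Big[\log\frac{t_x}\lambda\Big].\tag{16}$$

*Moreover,*

$$0<\nu(x)\le\lambda,\qquad 1-e^{-\nu(x)}\ge\frac\lambda{1+\lambda}e^{-D(\phi_x\|w_x)}.\tag{17}$$

*Proof.* The function $t=t_{x,\nu}$ satisfies $te^{t-\nu}=\lambda\,d\phi_x/dF$. As $e^t\le1+te^t$, the integrand of $m$ is at most $e^{-\nu}+\lambda\,d\phi_x/dF$, so $m$ is finite and continuous. Also $\partial_\nu(t-\nu)=-1/(1+t)<0$, $m(x,0)>1$ and $m(x,\infty)=0$. This gives a unique, positive and continuous root.

We have $t_xw_x=\lambda\phi_x$. This gives the second identity in (16), and also $D(w_x\|F)=\lambda-\nu(x)\ge0$. If $w$ has finite objective in (14) and $u=dw/dw_x$, that objective equals

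$$\lambda-\nu(x)+\lambda D(\phi_x\|w_x)+D(w\|w_x)+\lambda\,\mathbb E_{\phi_x}[u-1-\log u].$$

The last two terms are nonnegative and both vanish only for $w=w_x$. Finally,

$$1-e^{-\nu(x)}=\int(1-e^{-t_x})\,dw_x\ge\mathbb E_{\phi_x}\Big[\frac\lambda{1+t_x}\Big]\ge e^{-D(\phi_x\|w_x)-\mathbb E_{\phi_x}[\log(1+1/t_x)]}.$$

Since $\mathbb E_{\phi_x}[1/t_x]\le1/\lambda$, a second use of Jensen's inequality gives (17). ∎

### II. A Fixed Input Distribution

**Lemma 2.** *Let $Q\in\mathcal Q$ and $\lambda>0$. Then $J_\lambda(Q)=\min_F\int\psi_F\,dQ$. The minimizing $F$ is unique, and $W=(w_x)$ is the unique minimizer defining $J_\lambda(Q)$. The law $F=QW$ has a density $f$ such that, for all $y$,*

$$\int e^{t_x(y)-\nu(x)}dQ(x)=1,\tag{18}$$

$$f(y)\ge\frac q{1+\lambda^{-1}\log(1/q)}\inf_{x\in S}\phi_x(y)\quad\text{whenever }Q(S)\ge q>0.\tag{19}$$

*Proof.* We have $D(W\|F|Q)=I(Q,W)+D(QW\|F)$. This gives the formula for $J_\lambda(Q)$. It also shows that any minimizing $F$ equals $QW$ for $W=(w_x)$, and that every minimizing channel arises in this way. Thus (18) holds $F$-almost everywhere.

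On the singular part of $F$, the left-hand side of (18) would be $\int e^{-\nu}dQ<1$, so there is no singular part. Uniqueness follows because $D(\widehat W\|\cdot|Q)$ is strictly convex on channels with densities. As a function of the number $f(y)$, the left-hand side of (18) decreases continuously from $\infty$ to a value below one. We may therefore choose $f$ so that (18) holds for every $y$.

By (18), some $x\in S$ has $e^{t_x(y)-\nu(x)}\le1/q$, and hence $t_x(y)\le\lambda+\log(1/q)$. Since $\lambda\phi_x/f=t_xe^{t_x-\nu(x)}$, we obtain (19). ∎

Suppose now that $\underline I(Q,r)>0$ and that $\lambda$ attains the maximum in (13). Then $\lambda\ge\underline I(Q,r)/\widehat C>0$. A worst channel in $\mathcal B(Q,r)$ has $I+\lambda D\le J_\lambda(Q)$. It is therefore the channel of Lemma 2, and it has $D(\widehat W\|W|Q)=r$.

Consequently $\underline I(Q,r)=\lambda-\int\nu\,dQ$ and $\mathbb E_{Q\times\widehat W}[\log t_X(Y)]=\log\lambda+r$. By (6),

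$$\mathbb E_{Q\times W'}[t_X(Y)-\nu(X)]\ge\underline I(Q,r)\quad\text{for all }W'\in\mathcal B(Q,r).\tag{20}$$

Also, (17), (18) and Jensen's inequality give

$$\int e^{-\nu(x)}\big(e^{t_x(y)}-1\big)dQ(x)=1-\int e^{-\nu}dQ\ge\frac{\lambda e^{-r}}{1+\lambda}.\tag{21}$$

Using $e^t-1\le te^t$ on the left yields

$$f(y)\le(1+\lambda)e^r\int\phi_x(y)\,dQ(x).\tag{22}$$

### III. The Optimality Condition

Taking $w=\delta\phi_x+(1-\delta)F$ in (14) gives

$$\psi_F(x)\le\lambda\,\Phi\big(D(\phi_x\|F)/\lambda\big).\tag{23}$$

For a lower bound, let $E$ be an interval with $\phi_x(E)=p$. Data processing gives $D(w\|F)\ge w(E)\log\frac1{F(E)}-\log2$ and $D(\phi_x\|w)\ge p\log\frac1{w(E)}-H_b(p)$. Hence

$$\psi_F(x)\ge p\lambda\,\Phi\Big(\frac1\lambda\log\frac1{F(E)}\Big)-\log2-\lambda H_b(p).\tag{24}$$

**Lemma 3.** *For $\lambda>0$, the maximum $J_\lambda^*=\max_{Q\in\mathcal Q}J_\lambda(Q)$ is attained. If $Q$ attains it and $F$ is as in Lemma 2, there is $\gamma>0$ such that*

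$$\Xi(x):=\psi_F(x)-J_\lambda^*-\gamma(x^2-\Gamma)\le0\quad\text{for all }x,\tag{25}$$

*with equality on the support of $Q$. Moreover, $\Xi(x)\to-\infty$ as $|x|\to\infty$.*

*Proof.* Let $\mathcal F$ be the compact convex set of laws on $\bar{\mathbb R}$ that dominate the density on the right of (19) for $q=1/2$ and $S=[-\sqrt{2\Gamma},\sqrt{2\Gamma}]$. By Chebyshev's inequality, it contains the minimizing $F$ of every $Q\in\mathcal Q$. For $F\in\mathcal F$,

$$D(\phi_x\|F)\le\tfrac12\big(|x|+1+\sqrt{2\Gamma}\big)^2+\log(2+2/\lambda).\tag{26}$$

By (23), $\psi_F$ grows at most logarithmically. It is continuous by (16) and dominated convergence, because $\log t_x\le K(1+y^2)$ locally in $x$ and $\phi_x/t_x\le\phi_x+f/\lambda$. Thus $Q\mapsto\int\psi_F\,dQ$ is continuous on the compact set $\mathcal Q$. So $J_\lambda$ is upper semicontinuous and attains its maximum.

The function $\int\psi_F\,dQ$ is finite, linear in $Q$, and convex and lower semicontinuous in $F\in\mathcal F$. Fan's minimax theorem [13] gives $F\in\mathcal F$ with $\int\psi_F\,dQ'\le J_\lambda^*$ for all $Q'\in\mathcal Q$. This $F$ must be the minimizer associated with the maximizing $Q$.

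Let $\gamma\ge0$ be a supergradient at $P=\Gamma$ of the concave function $P\mapsto\sup\{\int\psi_F\,dQ':\mathbb E_{Q'}[X^2]\le P\}$. Taking $Q'$ to be a point mass gives (25). Integrating against $Q$ gives equality $Q$-almost everywhere, and hence on the support. By (24) with $E=[x-1,x+1]$, the function $\psi_F$ is unbounded, so $\gamma>0$. The last claim follows from the logarithmic growth of $\psi_F$. ∎

Each $J_\lambda(Q)$ is concave and nondecreasing in $\lambda$ and lies in $[0,\lambda\widehat C]$. Hence $J_\lambda^*$ is Lipschitz in $\lambda$, and it is bounded. The supremum in $C(r)=\sup_\lambda\{J_\lambda^*-\lambda r\}$ is therefore attained, and optimal inputs exist.

If $Q$ is optimal and $\lambda$ is its multiplier in (13), then $J_\lambda(Q)=J_\lambda^*$. Lemma 3 gives (i), Lemma 2 and the discussion after it give (ii), and (18) and (20) give (iii).

### IV. The Coding Theorem

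Fano's inequality and the concavity of $I(\cdot,W)$ give $(1-p_e)nR\le nI(Q_n,W)+\log2$, where $p_e$ is the error probability. Choosing the worst $W$ for $Q_n$ proves the converse.

Let $0<R<R'<C(r)$. By lower semicontinuity, some $Q\in\mathcal Q$ with finite support and rational masses has $\underline I(Q,r)>R'$. Replace its function $t_x$ by $\min\{t_x,M\}$, round down to a multiple of $1/M$, and subtract $\nu(x)$. Call the result $\tilde d$.

By (18), $\int e^{\tilde d}dQ\le1$. Applying (6) to $\min\{t_x,M\}$ shows that, for large $M$, $\mathbb E_{Q\times W}[\tilde d]\ge R'$ throughout the ball. The vector $(\tilde d(x,Y))_x$ takes finitely many values. By (5), every discrete channel from $X$ to this vector induced by the ball has mutual information at least $R'$.

By the universal coding theorem [14, Ch. 10], there are codes of composition $Q$ and rate at least $R$, with a channel-independent decoder, whose error probability vanishes uniformly over all such discrete channels. ∎

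## Appendix B: Proof of Theorem 2

Let $Q$ be optimal, with $\lambda,f,\nu,\Xi$ as in Appendix A. Let $[A_-,A_+]$ be the convex hull of its support. It is nondegenerate because $C(r)>0$. Put $s(x,y)=i(x,y)+\nu(x)+\log\lambda$, and note that

$$i(x,y)-i(x',y)=(x-x')\Big(y-\frac{x+x'}2\Big).\tag{27}$$

### I. Tail Estimates

For fixed $x$ and all sufficiently large $y$,

$$\begin{aligned}s(x,y)&\le-cy&&\text{if }x<A_+,\\ s(x,y)&\ge cy&&\text{if }x>A_+,\\ s(x,y)&\ge-3.8&&\text{if }x=A_+.\end{aligned}\tag{28}$$

The reflected statements hold for $y\to-\infty$ and $A_-$.

For the first line, choose $x'\in(x,A_+)$. By (19) with $S=[x',A_+]$, we have $i(x',y)\le K$ for $y\ge A_+$. Now apply (27). For the second, (22) gives $i(A_+,y)\ge-K$ for $y\ge A_+$, and (27) applies again.

The third line is the only place where the hypothesis is used. We have $\lambda\ge C(r)/\widehat C\ge1/6$, and $e^{-r}\ge1/6$ by (4). The right-hand side of (21) is thus at least $1/42$. So for every $y$, some $x\in[A_-,A_+]$ has $t_x(y)\ge\log(43/42)$, which implies $s(x,y)>-3.73$. By (27) and the continuity of $\nu$,

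$$\max_{x\in[A_-,A_+]}s(x,y)-s(A_+,y)\to0\quad\text{as }y\to\infty.$$

This proves (28).

### II. Analyticity away from the Endpoints

We use the following facts [15]. The Wright function is holomorphic off the rays $\{\operatorname{Re}s\le-1,\ \operatorname{Im}s=\pm\pi\}$, and there it satisfies $\omega+\log\omega=s$ with the principal logarithm. On $|\operatorname{Im}s|<\pi$ it equals $W_0(e^s)$, where $W_0$ is the principal Lambert function. The function $W_0(e^s)$ is holomorphic, with modulus at most one, on $\operatorname{Re}s<-1$.

Using $W_0(e^s)$ on that half-plane and the Wright function elsewhere, we extend $\omega$ holomorphically to

$$\Omega=\mathbb C\setminus\{\operatorname{Re}s=-1,\ |\operatorname{Im}s|\ge\pi\}.$$

On $\Omega$ we have $\omega e^\omega=e^s$ and $|\omega|\le K(1+|s|)$. Considering $|\omega|\le1$ and $|\omega|>1$ separately gives $|1/\omega|\le1+e|e^{-s}|$.

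For complex $(x,\nu)$ and real $y$, put $\sigma=i(x,y)+\nu+\log\lambda$ and

$$m(x,\nu)=\int\frac{\lambda\phi_x(y)}{\omega(\sigma)}dy,\qquad\ell(x,\nu)=\int\phi_x(y)\big(\sigma-\omega(\sigma)-\log\lambda\big)dy.\tag{29}$$

For real arguments, $m$ agrees with (15), and $\psi_F(x)=\lambda-\nu(x)+\lambda\ell(x,\nu(x))$. By (19) and (22), $|\log f(y)|\le K(1+y^2)$ and $f(y)\le Ke^{-y^2/3}$. Hence, for $(x,\nu)$ in a bounded set,

$$\text{both integrands in (29) have modulus at most }Ke^{-y^2/3}\text{ whenever }\sigma\in\Omega.\tag{30}$$

Let $x_0\notin\{A_-,A_+\}$ be real, and let $(x,\nu)$ lie in a small complex neighborhood of $(x_0,\nu(x_0))$. For large $|y|$, (27) and (28) give $|\operatorname{Re}\sigma|>2$. For the remaining $y$, we have $|\operatorname{Im}\sigma|<1$. So $\sigma\in\Omega$ for all $y$, and $m$ and $\ell$ are holomorphic in that neighborhood. Since $\partial_\nu m<0$ at real points, the implicit function theorem shows that $\Xi$ is real-analytic on $\mathbb R\setminus\{A_-,A_+\}$.

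### III. An Expansion at the Endpoint

Write $A=A_+$, $\nu_0=\nu(A)$ and $x=A+\eta$. For a small $\rho>0$ and integers $j\ge1$, define

$$U=\{|\eta|\le\rho:\ \eta\text{ real or }|\arg\eta|\le\pi/4\},\qquad U_j=U\cup\{|\eta|\le\rho/j\}.$$

For $|\nu-\nu_0|\le1/20$ we have

$$\sigma=s(A,y)+\eta(y-A)+\varepsilon,\qquad|\varepsilon|=|\nu-\nu_0-\eta^2/2|\le0.1.$$

We claim that, for $\rho$ small, $\sigma\in\Omega$ whenever $\eta\in U$, and also whenever $\eta\in U_j$ and $|y|\le j$. Fix a large $y_0$.

- If $\eta$ is real, or $|y|\le y_0$, or $|\eta|\le\rho/j$ and $|y|\le j$, then $|\operatorname{Im}\sigma|<1$.
- If $y<-y_0$, then $\operatorname{Re}\sigma<-1$ by the reflected first line of (28), since $A>A_-$.
- If $y>y_0$ and $|\arg\eta|\le\pi/4$, then $\operatorname{Re}\sigma=-1$ forces $\operatorname{Re}[\eta(y-A)]\le2.9$ by the third line of (28). Hence $|\operatorname{Im}\sigma|\le3<\pi$.

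This proves the claim.

Let $m_j$ and $\ell_j$ be the integrals (29) restricted to $|y|\le j$. They are defined for $\eta\in U_j$. Choose $b<1/40$ and $\kappa>0$ so that $\operatorname{Re}\partial_\nu m(A,\nu)\le-2\kappa$ on the disc $|\nu-\nu_0|\le b$.

By (30), taking first $j_0$ large and then $\rho$ small makes $m_j(A+\eta,\cdot)$ as close as we wish to $m(A,\cdot)$ on $|\nu-\nu_0|\le1/20$, uniformly in $j\ge j_0$ and $\eta\in U_j$. By Rouché's theorem, $m_j(A+\eta,\nu)=1$ then has a unique root $\nu_j(\eta)$ in the smaller disc. By Cauchy's estimates, on that disc $\operatorname{Re}\partial_\nu m_j\le-\kappa$ and $\partial_\nu\ell_j$ is uniformly bounded. In particular, $|\nu_j-\nu_{j-1}|\le\kappa^{-1}\sup|m_j-m_{j-1}|$ on $U_j$. Define

$$\Xi_j(\eta)=\lambda-\nu_j(\eta)+\lambda\ell_j(A+\eta,\nu_j(\eta))-J_\lambda^*-\gamma\big((A+\eta)^2-\Gamma\big).$$

Put $h_{j_0}=\Xi_{j_0}$ and $h_j=\Xi_j-\Xi_{j-1}$ for $j>j_0$. Each $h_j$ is holomorphic in the interior of $U_j$, and (30) gives

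$$|h_j|\le Ke^{-j^2/4}\quad\text{on }U_j.\tag{31}$$

The series $\sum_jh_j$ converges uniformly on $U$. For real $\eta$, the roots $\nu_j(\eta)$ are real by uniqueness and converge to $\nu(A+\eta)$, so the sum is $\Xi(A+\eta)$. The series thus extends $\Xi$ holomorphically to the open sector in $U$.

Let $a_{jk}$ be the Taylor coefficients of $h_j$ at zero. By (31), $|a_{jk}|\le Ke^{-j^2/4}(j/\rho)^k$. For every $\eta\in U$ and $N\ge1$,

$$\Big|h_j(\eta)-\sum_{k<N}a_{jk}\eta^k\Big|\le3Ke^{-j^2/4}\Big(\frac{2j|\eta|}\rho\Big)^N.$$

Indeed, if $j|\eta|/\rho\le1/2$, we sum the Taylor remainder. Otherwise we bound $h_j$ and each of the $N$ terms separately.

Now put $a_k=\sum_ja_{jk}$ and use $\sum_jj^Ne^{-j^2/4}\le K(2\sqrt N)^N$. With $K$ and $K_1$ independent of $N$, we obtain

$$\Big|\Xi(A+\eta)-\sum_{k<N}a_k\eta^k\Big|\le K\big(K_1\sqrt N\,|\eta|\big)^N,\qquad\eta\in U.\tag{32}$$

### IV. The Contradiction

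Suppose that the support of $Q$ is infinite. It is compact, so it has an accumulation point. If that point lies in $(A_-,A_+)$, then $\Xi$ vanishes on this whole interval by analyticity. In every case, zeros of $\Xi$ accumulate at an endpoint. Reflecting $Q$ if necessary, we take it to be $A=A_+$.

Then (32) forces $a_k=0$ for every $k$. Choosing $N=\lfloor(eK_1|\eta|)^{-2}\rfloor$ gives

$$|\Xi(A+\eta)|\le Ke^{-c/|\eta|^2}\quad\text{for small }\eta\in U.$$

The map $\zeta\mapsto\zeta^{-1/2}$ sends the right half-plane into $|\arg\eta|<\pi/4$. So for large $\zeta_0$, the function $H(\zeta)=\Xi(A+\zeta^{-1/2})$ is holomorphic on $\operatorname{Re}\zeta\ge\zeta_0$ and satisfies $|H(\zeta)|\le Ke^{-c|\zeta|}$ there.

For a bounded holomorphic function on a half-plane that is not identically zero, $\log|H(\zeta)|/(1+|\zeta|^2)$ is integrable along the boundary [16, Ch. II]. Our bound makes this integral $-\infty$, so $H\equiv0$.

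Thus $\Xi$ vanishes on an interval to the right of $A$, and by analyticity on all of $(A,\infty)$. This contradicts $\Xi(x)\to-\infty$ from Lemma 3. ∎

## Appendix C: Proof of Theorem 3

**Lemma 4.** *For all $\Gamma>0$ and $\lambda\ge1$, with an absolute constant $K$,*

$$J_\lambda^*\le\widehat C-\frac V{2\lambda}+\frac K{\lambda^2}.\tag{33}$$

*If also $\widehat C\le(1-3\epsilon)\lambda$ with $\epsilon>0$, then, with $K_\epsilon$ depending only on $\epsilon$,*

$$J_\lambda^*\ge\widehat C-\frac V{2\lambda}-\frac{K_\epsilon}{\lambda^2}.\tag{34}$$

*Proof.* Put $\theta=\Gamma/(1+\Gamma)$, so that $V=\theta(1-\theta)+\theta^2/2$. Let $F=\mathcal N(0,1+\Gamma)$ and

$$W^{(\lambda)}(\cdot|x)=\mathcal N\Big(\Big(1-\frac{1-\theta}\lambda\Big)x,\ 1+\frac\theta\lambda\Big).$$

The formula for the relative entropy of two Gaussian laws gives, uniformly in $\Gamma$ and $Q\in\mathcal Q$,

$$D(W^{(\lambda)}\|F|Q)\le\widehat C-\frac V\lambda+\frac K{\lambda^2},\qquad D(\widehat W\|W^{(\lambda)}|Q)\le\frac V{2\lambda^2}+\frac K{\lambda^3}.\tag{35}$$

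This proves (33).

For (34), take $Q=\mathcal N(0,\Gamma)$, whose information density over $\widehat W$ is

$$i_0(x,y)=\widehat C+\frac{y^2}{2(1+\Gamma)}-\frac{(y-x)^2}2.$$

Unmarked expectations are under $Q\times\widehat W$. Let $\mu_0(x)=\mathbb E[i_0|X=x]$. Then $\mathbb E[(i_0-\mu_0)^2]=V$. Both $i_0-\widehat C$ and $\mu_0-\widehat C$ have mean zero and exponential tails, uniformly in $\Gamma$. Define

$$d=\max\{i_0,-\epsilon\lambda\},\qquad\mu=\min\{\mu_0,\widehat C+\epsilon\lambda\},\qquad u=\frac{d-\mu}\lambda\ge-1+\epsilon.$$

We have $\int e^d\,dQ\le1+e^{-\epsilon\lambda}$. Apply (5), then (6) with $t=1+u$, and then $e^z\ge1+z$. For every $W$,

$$I(Q,W)+\lambda D(\widehat W\|W|Q)\ge\mathbb E[\mu]+\lambda\,\mathbb E[\log(1+u)]-e^{-\epsilon\lambda}.$$

Now $\log(1+u)\ge u-u^2/2-K_\epsilon|u|^3$ and $\mathbb E[d]\ge\widehat C$. By the tail bounds, $d-\mu$ differs from $i_0-\mu_0$ by at most $K_\epsilon/\lambda$ in $L^3$. This gives (34). ∎

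### I. The Rate and the Multipliers

Taking $\lambda=\sqrt{V/(2r)}$ in (13) and (34) gives the lower bound in (9).

Now let $\lambda$ be the multiplier of an optimal input, so that $C(r)=J_\lambda^*-\lambda r$. By (33) and monotonicity, $J_\lambda^*$ stays away from $\widehat C$ for bounded $\lambda$. Hence $\lambda\to\infty$ as $r\to0$. Comparing (33) with the lower bound just proved,

$$\frac V{2\lambda}+\lambda r-\frac K{\lambda^2}\le\widehat C-C(r)\le\sqrt{2Vr}+O(r).$$

This forces $\lambda\sim\sqrt{V/(2r)}$, and (9) follows.

Let $J_\lambda^*(\Gamma')$ denote the maximum under the power limit $\Gamma'$. Integrating (25) gives $J_\lambda^*(\Gamma')\le J_\lambda^*(\Gamma)+\gamma(\Gamma'-\Gamma)$. By Lemma 4, $J_\lambda^*(\Gamma')\to\frac12\log(1+\Gamma')$. Taking $\Gamma'$ close to $\Gamma$ on either side shows that $2\gamma\to1/(1+\Gamma)$.

### II. The Peak Amplitude

Put $\alpha=A_r/\sqrt{2\lambda}$, and note that $\sqrt{2\lambda}\sim(2V/r)^{1/4}$. Equality in (25) at a support point of modulus $A_r$, together with (23) and (26), gives

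$$2\gamma\alpha^2\le\Phi\big((\alpha+o(1))^2+o(1)\big)+o(1).$$

So $\alpha$ is bounded, and each of its limit points satisfies $\alpha^2\le(1+\Gamma)\Phi(\alpha^2)$. Since $\Phi(u)/u$ equals one on $(0,1]$ and then strictly decreases, this means $\alpha\le\alpha_+$.

For the lower bound, fix $b>0$. Take $x=A_r+b\sqrt{2\lambda}$ and $E=[x-\lambda^{1/4},x+\lambda^{1/4}]$. Then $\phi_x(E)\to1$, and (22) gives $\log(1/F(E))\ge\lambda(b^2-o(1))$. By (24) and (25),

$$\Phi(b^2)-o(1)\le\frac{\psi_F(x)}\lambda\le\frac{(\alpha+b)^2}{1+\Gamma}+o(1).$$

Optimizing over $b$ proves (10). ∎

## Appendix D: Proof of Theorem 4

### I. Fixed Radius

Let $\delta=e^{-r}$, $F=\mathcal N(0,1+\Gamma)$ and $W(\cdot|x)=\delta\phi_x+(1-\delta)F$. This channel lies in the ball for every $Q$, and

$$D(W(\cdot|x)\|F)=\delta D(\phi_x\|F)-I_x,$$

where $I_x$ is the mutual information between the mixture component and the output. The test $|y-x|\le\Gamma^{1/4}$ identifies the component with vanishing error, uniformly in $x$. Hence $I_x\to H_b(\delta)$ uniformly. Since $\int D(\phi_x\|F)\,dQ\le\widehat C$ on $\mathcal Q$, the upper bound in (11) follows.

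For the lower bound, take $Q=\mathcal N(0,\Gamma)$ and $d=\log(\delta e^{i_0}+1-\delta)$, so that $\int e^d\,dQ=1$. Write $d=\log(1-\delta)+t$, where

$$t=\log(1+e^{L+\xi}),\qquad L=\widehat C+\log\frac\delta{1-\delta},\qquad\xi=i_0-\widehat C.$$

On $\{\xi\ge-L/2\}$ we have $\log t\ge\log L+\xi/L-\xi^2/L^2$. Elsewhere, $\log t\ge-|\xi|-1$. Since $\xi$ has mean zero and uniformly exponential tails, $\mathbb E[\log t]\ge\log L-O(L^{-2})$. By (5) and (6), every channel in the ball satisfies

$$I(Q,W)\ge\log(1-\delta)+\delta L-O(1/L)=\delta\widehat C-H_b(\delta)-o(1).$$

### II. The Transition

Here $V\to1/2$. For $a>\tau$, use (13) and (34) with $\lambda=a/\sqrt r$. This gives

$$\limsup\frac{\widehat C-C(r)}{\sqrt r}\le a+\frac1{4a}.$$

The infimum over $a>\tau$ is the right-hand side of (12).

Conversely, fix $v\in(0,1)$ and use (35) with $\lambda=1/(2v\sqrt r)$. For some $r'=(v^2+o(1))r$, we get $C(r')\le\widehat C-(v-o(1))\sqrt r$. By (4),

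$$\liminf\frac{\widehat C-C(r)}{\sqrt r}\ge v+\tau(1-v^2).$$

The supremum over $v\in(0,1)$ is again the right-hand side of (12). ∎
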